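\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\HK}{\mathsf{H}\mathbf{K}}
\newcommand{\HKp}{\mathsf{H}\mathbf{K}^{+}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\agt}{\mathtt{agt}}
\newcommand{\obj}{\mathtt{obj}}
\newcommand{\oto}{\leftrightarrow}
\newcommand{\Rig}{\mathrm{Rig}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\pr}{\mathrm{pr}}

\title{Tight Bounds on the Number of Variables in Schematic Repairs of\\ Liberman et al.'s Hilbert-style System for Term-modal Logic $\mathbf{K}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we measure the cost of repairing Liberman et al.'s system for term-modal logic with equality and non-rigid terms, which Sawasaki showed to miss the valid formula $x=c\to(P(x)\to P(c))$. A repair adds two first-order axioms in the style of Fagin et al.\ and any finite number of further valid schemata, and keeps the rules. Every repair is complete. We consider valid one-variable sentences of length $n$ with no function symbol in the index of a modal operator, over a signature for agents with a constant and infinitely many unary relation symbols. In every repair, the worst-case number of variables needed to prove them is $2^{\Theta(n)}$ if there is no function symbol, $2^{2^{\Theta(n)}}$ if the only function symbol is unary, and not computably bounded otherwise. The lower bounds also hold for the number of lines, and the first is attained with the atoms $x=c$, $P(x)$ and $P(c)$ alone. For three-variable sentences over a suitable finite signature, the standard translation into first-order logic has a non-elementary speed-up in lines over every repair.
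\end{abstract}

\section{Introduction}

In this paper, we determine how many variables are needed in proofs once the system $\HK$ of Liberman et al.~\cite{LAR} has been made complete by additional axiom schemata. In term-modal logic~\cite{FTV} a modal operator $K_t$ is indexed by a first-order term $t$. The version in~\cite{LAR} has a constant domain, equality, and non-rigid constants and function symbols. Because of non-rigidity, $\HK$ allows universal instantiation and substitution of equals only for variables.

Sawasaki~\cite{S24} showed that this restriction makes the valid formula $x=c\to(P(x)\to P(c))$ unprovable, and later extended the result to several expansions of $\HK$~\cite{S25}. He suggested in~\cite{S24} that a complete system might be obtained by modifying the one in Fagin et al.~\cite[p.~90]{FHMV}. The suggestion works: we check that two axioms of that kind give a complete system $\HKp$. So plain incompleteness does not survive. Variables, however, remain the only terms that carry an individual from one world to another, and we show that the incompleteness returns as soon as their number is limited.

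By a \emph{repair} we mean $\HKp$ together with finitely many further valid axiom schemata and no new rules. We fix a signature for agents that has a constant and infinitely many unary relation symbols. We then look at valid sentences of length $n$ that have one variable and no function symbol in an index. For every repair, the number of variables needed to prove them is in the worst case
\begin{itemize}
\item $2^{\Theta(n)}$, if the signature has no function symbol;
\item $2^{2^{\Theta(n)}}$, if it has exactly one function symbol and that symbol is unary;
\item not bounded by any computable function, in all other cases.
\end{itemize}
The lower bounds apply to the number of lines as well, although proofs may use arbitrary formulas as lemmas. The sentences for the first bound are built from the three atoms of Sawasaki's formula. We also give three-variable sentences whose standard translations have first-order proofs of $O(n)$ lines, while every repair needs a number of lines that grows like a tower of $n$ exponentials.

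The closest earlier results are as follows. In classical logic, Monk~\cite{Monk} and Hirsch et al.~\cite{HHM} showed that no fixed number of variables suffices to prove all valid \emph{three}-variable sentences. With an ordinary modal operator and only unary relation symbols, valid one-variable sentences have one-variable proofs, by the axiomatization of $\mathbf{K}\times\mathbf{S5}$~\cite{GS}. Non-rigid constants bring the one-variable fragment close to $\mathbf{K}\times\mathbf{Diff}$~\cite{AHKMW}, and Hampson et al.~\cite[Theorem~1]{HKKM} proved that this logic has no axiomatization in finitely many propositional variables. Their theorem concerns derivations that stay inside the fragment. Our bounds are quantitative and concern proofs in the whole language.

Several of our tools are borrowed. Cardinalities that fail to match are also the obstacle in~\cite{HKKM}, and closing a model under permutations of individuals goes back at least to Fine~\cite{Fine}. Our upper bounds adapt the quasimodels with which Hampson~\cite{Hampson} and Artale et al.~\cite{AHKMW} proved decidability results in the absence of function symbols. The completeness of $\HKp$ is a routine variant of the Henkin argument for the Barcan formula (see~\cite{HC}).

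The paper is organized as follows. Section~\ref{sec:syntax} introduces the syntax, the semantics and the repairs. Section~\ref{sec:upper} proves completeness and the upper bounds. Section~\ref{sec:lower} proves the lower bounds by means of non-standard models in which the Barcan formula holds up to a given number of free variables.

\section{Syntax, Semantics and Repairs of the System $\HK$}
\label{sec:syntax}

We use the language and the semantics of~\cite{LAR} as presented in~\cite{S24}.

\begin{definition}[Language]
There are two types of terms, $\agt$ and $\obj$, with countably infinitely many variables of each. A \emph{signature} is a countable set of typed constants, function symbols and relation symbols. An argument place accepts one of the two types or both, and the places of $=$ accept both. The \emph{formulas} are given by
\[
\varphi ::= P(t_1,\dots,t_n)\mid\neg\varphi\mid\varphi\land\varphi\mid K_t\varphi\mid\forall x\varphi,
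\]
where $P$ may be $=$ and the \emph{index} $t$ has type $\agt$. The \emph{scope} of the operator in $K_t\varphi$ is $\varphi$; it does not include $t$.
\end{definition}

The other connectives and $\exists$ are abbreviations. The \emph{length} of a formula is its number of symbol occurrences, and a \emph{sentence} is a formula without free variables. We write $\varphi(t/x)$ whenever $t$ and $x$ have the same type and no variable of $t$ is captured. This convention admits slightly more axiom instances than the one in~\cite{S24}. A variable is \emph{transparent} in $\varphi$ if none of its free occurrences is in the scope of a modal operator.

\begin{definition}[Model]
A \emph{model} $M=\langle D,W,R,I\rangle$ consists of a domain $D=D_\agt\sqcup D_\obj$ with both parts non-empty, a non-empty set $W$ of worlds, a relation $R_a\subseteq W\times W$ for each $a\in D_\agt$, and for each $w\in W$ a first-order interpretation $I(\cdot,w)$ of the signature on $D$ that respects types and interprets $=$ as identity. Valuations $v$ respect types and do not depend on worlds. Terms, atoms, connectives and quantifiers are evaluated at a world classically. We have $M,w\models_v K_t\varphi$ iff $M,w'\models_v\varphi$ whenever $\langle w,w'\rangle\in R_a$, where $a$ is the value of $t$ at $w$ under $v$. A formula is \emph{valid} if it holds at all worlds of all models under all valuations.
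\end{definition}

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
& all propositional tautologies & $\ax{DD}$ & $x\neq y$, for $x,y$ of different types\\
$\ax{UE}$ & $\forall x\varphi\to\varphi(y/x)$ & $\ax{K}$ & $K_t(\varphi\to\psi)\to(K_t\varphi\to K_t\psi)$\\
$\ax{Id}$ & $t=t$ & $\ax{BF}$ & $\forall xK_t\varphi\to K_t\forall x\varphi$, for $x$ not in $t$\\
$\ax{PS}$ & $x=y\to(\varphi(x/z)\to\varphi(y/z))$ & $\ax{KNI}$ & $x\neq y\to K_t\,x\neq y$\\
$\exists\ax{Id}$ & \multicolumn{3}{l}{$c=c\to\exists x(x=c)$, for $x,c$ of the same type}\\
\midrule
$\ax{MP}$ & from $\varphi$ and $\varphi\to\psi$ infer $\psi$ & $\ax{KG}$ & from $\varphi$ infer $K_t\varphi$\\
$\ax{UG}$ & \multicolumn{3}{l}{from $\varphi\to\psi$ infer $\varphi\to\forall x\psi$, for $x$ not free in $\varphi$}\\
\bottomrule
\end{tabular}
\caption{The system $\HK$}
\label{tab:HK}
\end{table}

The system $\HK$ is shown in Table~\ref{tab:HK}. We obtain $\HKp$ by replacing $\exists\ax{Id}$ with
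\begin{align*}
&\ax{UE}^+ && \forall z\varphi\to\varphi(t/z) &&\text{for $z$ transparent in $\varphi$,}\\
&\ax{PS}^+ && s=t\to(\varphi(s/z)\to\varphi(t/z)) &&\text{for $z$ transparent in $\varphi$.}
\end{align*}
From $\ax{UE}^+$ and $\ax{Id}$ we get $\exists x(x=t)$ for $x$ of the type of $t$ and not occurring in $t$. So $\HKp$ extends $\HK$. From $\ax{PS}^+$ and $\ax{Id}$ we get that equality is a congruence for function symbols, relation symbols and indices.

We want our bounds to be independent of this choice of axioms. The next definition therefore allows further schemata, with side conditions of the kinds just seen.

\begin{definition}[Schema and Repair]
\label{def:repair}
A \emph{schema} is a valid formula $\chi$, over any signature, in which every argument place of a symbol other than $=$ accepts just one type. The constants, function symbols and relation symbols of $\chi$ other than $=$ are its \emph{letters}.

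To form an \emph{instance}, first rename the variables of $\chi$ injectively, preserving types. For each letter $F$ choose distinct variables $\bar z$ matching its argument places, and an expression $\xi_F$. This is a formula if $F$ is a relation symbol, and otherwise a term of the type of the values of $F$. Then replace each $F(\bar s)$ by $\xi_F(\bar s/\bar z)$, from the inside out. The free variables of $\xi_F$ outside $\bar z$ are the \emph{parameters} of $F$. We require that no parameter occurs in the renamed $\chi$. We also require that $z_i$ is transparent in $\xi_F$ whenever $F$ is a relation symbol that has a non-variable $i$th argument somewhere in $\chi$.

A \emph{repair} is a system obtained from $\HKp$ by adding as axioms some or all instances of finitely many schemata.
\end{definition}

For example, $\ax{PS}^+$ consists of the instances of $c=d\to(Q(c)\to Q(d))$, taken once for each type. The system $\HKp$ is itself a repair.

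\begin{definition}[Simple Sentence]
An \emph{agent signature} is one in which all symbols other than $=$ involve only the type $\agt$, and which has a constant $c$ and infinitely many unary relation symbols. Function symbols are understood to have positive arity. A sentence is \emph{simple} if its only variable, if any, is a fixed variable $x$ of type $\agt$, and each of its indices is $x$ or a constant.

For a repair $\Hi$ over an agent signature, $V_\Hi(n)$ is the least $k$ such that every valid simple sentence of length at most $n$ has an $\Hi$-proof containing at most $k$ distinct variables, free or bound. We define $\Lambda_\Hi(n)$ in the same way with lines in place of variables.
\end{definition}

The formulas inside a proof need not be simple. Both numbers are finite by Theorem~\ref{thm:complete} below, since up to a renaming of symbols there are finitely many sentences of each length.

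\section{Completeness and Upper Bounds}
\label{sec:upper}

In this section we fix a set $X$ of variables. All formulas have their variables in $X$, and provability and consistency refer to $\HKp$-proofs whose variables are all in $X$.

\begin{definition}[Diagram]
A \emph{diagram} is a finite tree in which each node $p$ carries a finite set $\Gamma_p$ of formulas and each node $q$ other than the root carries a term $t_q$ of type $\agt$. Put
\[
\widehat p\ :=\ \bigwedge\Gamma_p\ \land\bigwedge_{q\text{ a child of }p}\neg K_{t_q}\neg\widehat q .
\]
The diagram is \emph{consistent} if this formula is consistent for the root.
\end{definition}

\begin{proposition}
\label{prop:steps}
Let $p$ be a node of a consistent diagram. Each of the following steps preserves consistency.
\begin{enumerate}
\item[(a)] \emph{Decide} a formula $\psi$: add to $\Gamma_p$ a suitable one of $\psi$ and $\neg\psi$.
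\item[(b)] If $\neg\forall x\psi\in\Gamma_p$, add $\neg\psi(y/x)$ to $\Gamma_p$, where the \emph{witness} $y\in X$ has the type of $x$ and does not occur in the diagram.
\item[(c)] If $\Gamma_p$ provably implies $\neg K_t\psi$, give $p$ a new child $q$ with $t_q=t$ and $\Gamma_q=\{\neg\psi\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta[\gamma]$ be the formula of the root after $\gamma$ has been added to $\Gamma_p$. It is built from $\gamma$ by adding conjuncts and prefixing operators $\neg K_t\neg$. By $\ax{K}$ and $\ax{KG}$, the context $\Delta$ preserves provable implication and commutes with disjunction. This gives (a) and (c). In (b), the old formula of the root implies $\Delta[\exists y\neg\psi(y/x)]$. As $y$ does not occur in $\Delta$, repeated use of $\ax{BF}$ yields $\exists y\Delta[\neg\psi(y/x)]$. So a refutation of the new diagram would give one of the old diagram by $\ax{UG}$. No variable outside $X$ is used in these derivations.
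\end{proof}

A \emph{limit diagram} is the union of an increasing sequence of consistent diagrams in which every formula is eventually decided at every node.

\begin{proposition}
\label{prop:limit}
In a limit diagram:
\begin{enumerate}
\item[(L1)] every $\Gamma_p$ is maximal consistent;
\item[(L2)] if $q$ is a child of $p$ and $\Gamma_p$ contains $K_s\psi$ and $s=t_q$, then $\psi\in\Gamma_q$;
\item[(L3)] all the sets $\Gamma_p$ contain the same equations between variables.
\end{enumerate}
\end{proposition}

\begin{proof}
If some $\widehat p$ is refutable at a finite stage, so is the formula of the root, by $\ax{KG}$. This gives (L1). It also gives (L2), because $K_{t_q}\psi\in\Gamma_p$ by $\ax{PS}^+$. For (L3), use $\ax{DD}$ if the types differ. Otherwise use (L2) with $\ax{KNI}$ and with $y=y'\to K_t\,y=y'$, which follows from $\ax{Id}$, $\ax{KG}$ and $\ax{PS}$.
\end{proof}

\begin{theorem}[Completeness]
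\label{thm:complete}
Over any signature, every valid formula is provable in $\HKp$.
\end{theorem}

\begin{proof}
Let $X$ be the set of all variables. By taking universal closures, it suffices to falsify an unprovable sentence $\varphi$. Let $Y$ be the set of variables not in $\varphi$. Start with one node carrying $\neg\varphi$ and perform steps (a)--(c), with witnesses from $Y$, so that every node and formula to which a step applies is eventually treated.

The worlds of our model are the nodes of the limit diagram. The individuals are the classes $[y]$ of variables in $Y$ under the equality given by (L3), and $\ax{DD}$ keeps the types disjoint. For every node $p$ and term $t$ with variables in $Y$, the formula $\exists x(x=t)$ has a witness, so $(y=t)\in\Gamma_p$ for some $y\in Y$. Interpret constants and function symbols at $p$ by these equations, and relation symbols by the atoms in $\Gamma_p$. This is well defined by $\ax{PS}^+$. Put $\langle p,q\rangle\in R_{[y]}$ iff $q$ is a child of $p$ and $(y=t_q)\in\Gamma_p$.

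Consider formulas with free variables in $Y$ and bound variables outside $Y$. By induction, such a formula holds at $p$ under $y\mapsto[y]$ iff it is in $\Gamma_p$. The atomic case uses $\ax{PS}^+$, the quantifier case uses $\ax{UE}$ and (b), and the modal case uses (L2) and (c). Hence $\varphi$ fails at the root.
\end{proof}

For a simple sentence we can stop adding witnesses early. Fix a simple sentence $\varphi$ of length $n$ over an agent signature. An occurrence of a subformula or term has \emph{level} $i$ if it lies in the scope of exactly $i$ modal operators. Let $S_i$ consist of the subformulas that occur at level $i$, together with $x=t$ for every closed term $t$ that occurs at level $i$, possibly as a subterm or an index. Each of these occurrences has its own main symbol, so $\sum_i|S_i|\le n$.

A \emph{colour} of level $i$ is a set $\tau\subseteq S_i$. We write $\widehat\tau$ for the conjunction of the members of $\tau$ and the negations of the members of $S_i\setminus\tau$. In a first-order structure, $t[a]$ is the value of $t$ under $x\mapsto a$.

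\begin{definition}[Quasimodel]
A \emph{quasimodel} is a finite tree with the following data. Each node $p$, of depth $i$ say, has a first-order structure with a domain $A_p$ of agents and a map $\kappa_p$ from $A_p$ to colours of level $i$. Each child $q$ of $p$ has an element $a_q\in A_p$ and a bijection $e_q\colon A_p\to A_q$. We require the following for all $a\in A_p$ and for formulas in $S_i$.
\begin{enumerate}
\item[(Q1)] An atom is in $\kappa_p(a)$ iff it is true of $a$. Membership in $\kappa_p(a)$ respects $\neg$ and $\land$. We have $\forall x\psi\in\kappa_p(a)$ iff $\psi\in\kappa_p(b)$ for all $b\in A_p$.
\item[(Q2)] If $K_t\psi\in\kappa_p(a)$ and $q$ is a child with $t[a]=a_q$, then $\psi\in\kappa_q(e_q(a))$.
\item[(Q3)] If $K_t\psi\notin\kappa_p(a)$, there are a child $q$ and an element $b$ of the same colour as $a$ such that $t[b]=a_q$ and $\psi\notin\kappa_q(e_q(b))$.
\end{enumerate}
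\end{definition}

\begin{proposition}
\label{prop:quasi}
If $\varphi$ is missing from the colour of an element at the root of a quasimodel, then $\varphi$ is not valid.
\end{proposition}

\begin{proof}
Let $D_\agt$ be a set of the common cardinality of the sets $A_p$, and let $D_\obj$ be a singleton. The worlds are the pairs $\langle p,\pi\rangle$ with $\pi\colon D_\agt\to A_p$ a bijection. The interpretation there is the structure of $p$ pulled back along $\pi$. Let $R_d$ relate $\langle p,\pi\rangle$ to $\langle q,\pi'\rangle$ iff $q$ is a child of $p$ and, for all $a'\in A_p$ and all formulas $K_s\gamma$,
\[
K_s\gamma\in\kappa_p(a')\text{ and }s[a']=\pi(d)\quad\text{imply}\quad\gamma\in\kappa_q(\pi'\pi^{-1}(a')).
\]
We claim that, for $p$ of depth $i$, a formula in $S_i$ holds of $d$ at $\langle p,\pi\rangle$ iff it is in $\kappa_p(\pi(d))$. The proof is by induction on the formula. By (Q1) and the definition of $R$, the only case to check is $K_t\psi\notin\kappa_p(a)$, where $a=\pi(d)$.

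Take $q$ and $b$ from (Q3), and let $\rho$ be the permutation of $A_p$ that exchanges $a$ and $b$. It preserves colours. It therefore fixes the value of each constant $c'$ occurring at level $i$, since $x=c'$ is in $S_i$. Hence $s[\rho(a')]=\rho(s[a'])$ for every index $s$ of level $i$, and in particular $\rho(t[a])=a_q$. Put $\pi'=e_q\rho\pi$. If $K_s\gamma\in\kappa_p(a')$ and $s[a']=t[a]$, then (Q2) applied to $\rho(a')$ gives $\gamma\in\kappa_q(e_q\rho(a'))$. So $\langle q,\pi'\rangle$ is a successor for the agent $\pi^{-1}(t[a])$. As $\pi'(d)=e_q(b)$, the formula $\psi$ fails of $d$ there, as required.
\end{proof}

\begin{theorem}[Upper Bounds]
\label{thm:upper}
Let $\Hi$ be a repair over an agent signature. If there is no function symbol, then $V_\Hi(n)\le 2^{O(n)}$. If the only function symbol is a unary symbol $f$, then $V_\Hi(n)\le 2^{2^{O(n)}}$.
\end{theorem}

\begin{proof}
It suffices to treat $\HKp$. Put $L=2\cdot16^n$ and $r=nL$. Let $m=1$ in the first case and $m=r^{L+1}$ in the second. Let $X$ consist of $x$, a spare variable $z$, and $16^nm$ variables reserved for witnesses, all of type $\agt$. Suppose that $\varphi$ has no proof with variables in $X$. We construct a quasimodel as in Proposition~\ref{prop:quasi}.

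\emph{Step 1: the diagram.} Start with one node carrying $\neg\varphi$ and treat the nodes in order of depth. At a node $p$ of depth $i$, do the following for each colour $\tau$ of level $i$. If $y_1,\dots,y_l$ are the witnesses chosen so far for $p$ and $\tau$, decide
\[
\exists x(\widehat\tau\land x\neq y_1\land\dots\land x\neq y_l).
\]
If the decision is negative, stop. If it is positive, add a witness $y_{l+1}$, and repeat unless there are now $m$ witnesses. Then, if $y_1$ exists, use step (c) on $\neg(K_t\psi)(y_1/x)$ for each $K_t\psi\in S_i\setminus\tau$.

The node $p$ gets at most $|S_i|2^{|S_i|}\le4^{|S_i|}$ children. So there are at most $n4^n\le8^n$ nodes and at most $16^nm$ witnesses, and we do not run out of variables. By consistency, some colour gets a witness. Now extend to a limit diagram using step (a) only.

\emph{Step 2: a structure at each node.} Let $E$ be the set of witnesses modulo the equality given by (L3). For $p$ of depth $i$, consider the terms built from witnesses, constants occurring at level $i$, and $f$ if it is present. Let $B_p$ be the set of these terms modulo the equations in $\Gamma_p$. It is countable and contains $E$. By $\ax{PS}^+$ it is a structure in which the atoms over these terms hold iff they are in $\Gamma_p$. The remaining constants get arbitrary values.

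For such a term $t$, write $\psi\langle t\rangle$ for $\exists x(x=t\land\psi)$, and put
\[
\kappa_p([t])=\{\psi\in S_i\mid\psi\langle t\rangle\in\Gamma_p\}.
\]
This is well defined by $\ax{PS}^+$. For $\psi$ in the single variable $x$, the axioms $\ax{PS}$ and $\ax{PS}^+$ yield
\[
z=t\to(\psi\langle t\rangle\oto\psi(z/x)),
\]
and $\exists z(z=t)$ is provable. It follows that $\langle t\rangle$ provably commutes with $\neg$ and $\land$, and that $\forall x\psi$ implies $\psi\langle t\rangle$. It also follows that $\psi\langle t\rangle$ is equivalent to $\psi(t/x)$ if $\psi$ is an atom, or $\psi$ is a sentence, or $t$ is a witness. If $\forall x\psi\in S_i$ is not in $\Gamma_p$, then $\exists x\widehat\tau\in\Gamma_p$ for some colour $\tau$ without $\psi$, and this colour got a witness. Hence $B_p$ satisfies (Q1). The stopping rule of Step~1 gives:
\begin{enumerate}
\item[(W)] For each colour at $p$, either $E$ has at least $m$ elements of that colour, or $E$ contains all elements of $B_p$ of that colour.
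\end{enumerate}
More precisely, every colour realized in $B_p$ got a first witness $y_1$ at $p$. If a closed term $t$ occurs at level $i$, its value is the only element whose colour contains $x=t$, and so it lies in $E$. For each child $q$ of $p$, let $a_q\in E$ be the value of $t_q$ in $B_p$.

We will choose each $e_q$ to be the identity on $E$, and will realize no new colours. Then (Q3) holds with $b=[y_1]$, and (Q2) holds for $a\in E$ by (L2). Also $\varphi$ is in no colour realized at the root. In the first case $B_p=E$, so we take $A_p=E$ and are done.

\emph{Step 3: small and large colours.} In the second case we count the elements of $E$ in two ways. For each node we count those of each colour. For each node $p$ and child $q$ we count those with each pair of colours $\langle\kappa_p(a),\kappa_q(a)\rangle$. There are at most $2^n$ colours at a node and at most $2^n$ pairs at an edge, hence at most $L$ counts. So one of the intervals $(r^j,r^{j+1}]$ with $0\le j\le L$ contains no count. Write it as $(\nu,r\nu]$, where $1\le\nu<m$.

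Call a colour or a pair \emph{small} if its count is at most $\nu$, and \emph{large} otherwise. By (W), all elements of $B_p$ of small colour are in $E$. Both components of a large pair are large. Conversely, every large colour at either end of an edge is a component of a large pair at that edge, since $r\nu\ge2^n\nu$.

\emph{Step 4: making the large colours infinite.} Let $Z\subseteq B_p$ consist of the elements of small colour and of the $f$-cycles of length at most $n$ through them. Then $|Z|\le n2^n\nu\le r\nu$, so every large colour has an element outside $Z$. Put
\[
A_p=B_p\sqcup((B_p\setminus Z)\times\mathbb N).
\]
Extend $f$ by letting $f(\langle a,j\rangle)$ be $\langle f(a),j\rangle$ if $f(a)\notin Z$, and $f(a)$ otherwise. The projection $\pr\colon A_p\to B_p$ commutes with $f$, and each element of $Z$ is its own only preimage. Pull back the colouring and the relations other than $=$ along $\pr$.

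To see that (Q1) persists, it suffices to show that an equation in $S_i$ which is true of $\pr(a)$ is true of $a$. If one side is a closed term, its value has a colour of count $1$. This value lies in $Z$ and has only one preimage, so the equation holds of $a$. Otherwise the equation is trivial or equates $f^j(x)$ and $f^{j+l}(x)$ with $1\le l\le n$. Then $\pr(f^j(a))$ lies on a cycle whose length divides $l$. This cycle is either contained in $Z$, or disjoint from $Z$ and copied as a whole. In both cases $f^{j+l}(a)=f^j(a)$.

\emph{Step 5: the bijections.} Now $A_p\setminus E$ has countably infinitely many elements of each large colour and none of small colour. The same holds for a child $q$. At both nodes, split the elements outside $E$ of each large colour into infinite parts, one for each large pair with that component. Let $e_q$ be the identity on $E$ and match the two parts that belong to each large pair.

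It remains to check (Q2) for $a\notin E$. As $t[a]=a_q\in E$, the index $t$ is a constant. The pair $\langle\kappa_p(a),\kappa_q(e_q(a))\rangle$ is large, so it is also the pair of some $b\in E$. Thus (Q2) for $a$ follows from (Q2) for $b$.
\end{proof}

\section{Lower Bounds for All Repairs}
\label{sec:lower}

Like Sawasaki~\cite{S24}, we establish unprovability by a non-standard semantics. Ours interprets terms in the ordinary way, but lets the domain grow so symmetrically that instances of $\ax{BF}$ with few variables do not detect the growth.

\begin{definition}[Non-standard Model]
A \emph{non-standard model} is defined like a model, except that each world $w$ has its own domain $D^w=D^w_\agt\sqcup D^w_\obj$. If $w'$ is a successor of $w$ for an agent in $D^w$, then $D^w_\agt\subseteq D^{w'}_\agt$ and $D^w_\obj\subseteq D^{w'}_\obj$. Interpretations, valuations and quantifiers at $w$ refer to $D^w$. A formula is \emph{true} in a non-standard model if it holds at every world under every such valuation.

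A non-standard model is \emph{$k$-Barcan} if every instance $\forall xK_t\varphi\to K_t\forall x\varphi$ of $\ax{BF}$ in which $\forall x\varphi$ has fewer than $k$ free variables is true in it.
\end{definition}

\begin{proposition}[Soundness]
\label{prop:sound}
For every repair $\Hi$ there is a constant $C_0$ such that a formula with an $\Hi$-proof in fewer than $k-C_0$ variables is true in every $k$-Barcan model. For $\HKp$ we can take $C_0=0$.
\end{proposition}

\begin{proof}
Suppose that, for each $i$, either $s_i$ is a variable or $z_i$ is transparent in $\varphi$. Then $\varphi(\bar s/\bar z)$ holds at $w$ under $v$ iff $\varphi$ holds at $w$ when $\bar z$ is assigned the values of $\bar s$ at $w$ under $v$. This follows by induction on $\varphi$. In the modal case, a variable has the same value at all successors, and a transparent $z_i$ can be free only in the index.

Hence $\ax{UE}$, $\ax{PS}$, $\ax{UE}^+$ and $\ax{PS}^+$ are true in all non-standard models. So are the tautologies, $\ax{Id}$, $\ax{DD}$, $\ax{K}$ and $\ax{KNI}$. The rules preserve truth; for $\ax{KG}$, note that a valuation at a world is a valuation at its successors. This proves the claim for $\HKp$.

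For a general repair, use Theorem~\ref{thm:complete} to fix an $\HKp$-proof of each of its schemata, in the signature formed by the letters of that schema. Choose $C_0$ so that each of these proofs has at most $C_0-2$ variables. Let $N$ be $k$-Barcan. It suffices to show that an instance of a schema $\chi$ with $l<k-C_0$ variables is true in $N$. We may assume that there are at most $l+2$ parameters, since those not occurring in the instance can be merged into one new variable of each type.

For each letter $F$ with parameters $\bar p_F$, expand $N$ by a new symbol $F'$. Interpret it so that $F'(\bar z,\bar p_F)$ has the same value as $\xi_F$ at each world. The new symbols can be eliminated without adding free variables. Function symbols are unfolded, and an atom $F'(\bar s)$ is replaced by
\[
\exists\bar u\,(\bar u=\bar s\land\xi_F(\bar u/\bar z,\bar p_F))
\]
with $\bar u$ fresh. This turns instances of $\ax{BF}$ into instances of $\ax{BF}$, so the expansion is still $k$-Barcan.

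Rename the variables in the fixed proof so that it proves the renamed $\chi$ and contains no parameter. Then replace every $F(\bar s)$ in it by $F'(\bar s,\bar p_F)$. As no parameter is quantified or substituted for, the result is an $\HKp$-proof. It has at most $l+C_0<k$ variables, so its last line is true in the expansion. By the first paragraph and the transparency condition in Definition~\ref{def:repair}, that line is equivalent there to the given instance.
\end{proof}

An ordinary model is $k$-Barcan for every $k$. So every repair is sound, as well as complete.

\begin{proposition}
\label{prop:lines}
For every repair $\Hi$ there is a constant $C>0$ with the following property. If a sentence with at most three variables fails at a world of a $k$-Barcan model, then each of its $\Hi$-proofs has at least $k-C$ variables and at least $k/C-C$ lines.
\end{proposition}

\begin{proof}
The bound on variables is Proposition~\ref{prop:sound}. Now take a proof with $l$ lines. Mark the variables of its last line. For each line, also mark the variables displayed in the axiom or rule that justifies it. For an instance of a schema, these are the variables of the renamed $\chi$ and the lists $\bar z$. At most $C_1l+3$ variables are marked, where $C_1$ depends only on $\Hi$.

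Throughout the proof, delete every quantifier on an unmarked variable, and replace every unmarked variable by one fixed new variable of its type. This operation commutes with connectives, modal operators, quantifiers on marked variables and substitution for marked variables. It does not change where a marked variable is free or transparent. It causes no capture, because the two new variables are never bound. So axioms remain axioms of the same kind, instances of a schema remain instances of it, and inferences remain correct.

We obtain a proof of the same sentence with at most $C_1l+5$ variables, in the repair that has all instances of the schemata of $\Hi$. Proposition~\ref{prop:sound} for that repair gives $C_1l+5\ge k-C_0$.
\end{proof}

We next construct $k$-Barcan countermodels. From now on we work over an agent signature, fix a unary relation symbol $P$, and write $\Box$ for $K_c$ and $\Diamond$ for $\neg K_c\neg$. For a unary relation symbol $Q$ and sentences $\alpha,\beta$, put
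\begin{align*}
\Rig(Q)&:=\forall x\bigl((Q(x)\to\Box Q(x))\land(\neg Q(x)\to\Box\neg Q(x))\bigr),\\
\theta(\alpha,\beta)&:=\neg\bigl(\Rig(P)\land\Diamond\alpha\land\Diamond\beta\bigr).
\end{align*}
If $\alpha$ and $\beta$ force different cardinalities on the extension of $P$, then $\theta(\alpha,\beta)$ is valid.

\begin{proposition}
\label{prop:glue}
Let $M_0,w_0\models\alpha$ and $M_1,w_1\models\beta$, and let $A_i$ be the extension of $P$ at $w_i$. Suppose that $A_0\subseteq A_1$, that $|A_0|\ge k$, and that the domain of $M_1$ is obtained from that of $M_0$ by adding the elements of $A_1\setminus A_0$ as new agents. Then $\theta(\alpha,\beta)$ fails at a world of a $k$-Barcan model.
\end{proposition}

\begin{proof}
For each permutation $\pi$ of $A_1$, extended by the identity, let $\pi M_1$ be a copy of $M_1$ whose individuals are relabelled by $\pi$. Let $\pi w_1$ be the copy of $w_1$ in it. Take $M_0$ and all these copies, with disjoint sets of worlds. Add a world $o$ that has the domain of $M_0$, at which $P$ has the extension $A_0$ and the other symbols are interpreted arbitrarily. For every agent, the successors of $o$ are $w_0$ and all the worlds $\pi w_1$. Since $P$ has the extension $A_1$ at each $\pi w_1$, the sentence $\theta(\alpha,\beta)$ fails at $o$.

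At worlds other than $o$ the domain does not grow, so $\ax{BF}$ holds there. Suppose that $\forall xK_t\varphi$ holds at $o$ under $v$, where $\forall x\varphi$ has fewer than $k$ free variables. We must show that $\varphi$ holds at each successor under $v[x\mapsto d]$, for every $d$ of the type of $x$ in the domain of that successor. This is immediate unless the successor is some $\pi w_1$ and $d\in A_1\setminus A_0$.

In that case choose $a\in A_0$ that is not the value of a free variable of $\forall x\varphi$, and let $\rho$ exchange $a$ and $d$. Then $\rho$ fixes the values of all those variables. So $\varphi$ holds at $\pi w_1$ under $v[x\mapsto d]$ iff it holds at $(\rho\pi)w_1$ under $v[x\mapsto a]$. The latter is true by our supposition.
\end{proof}

It remains to find short simple sentences that force $P$ to be finite and allow it to be very large.

\begin{proposition}
\label{prop:exp}
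For each $n\ge1$ there is a valid simple sentence of length $O(n)$, whose only atoms are $x=c$, $P(x)$ and $P(c)$, that fails in a $2^n$-Barcan model.
\end{proposition}

\begin{proof}
Define
\begin{align*}
\varepsilon_0:={}&\exists xP(x)\land\forall x\bigl(P(x)\to\Diamond(x=c)\land\Box(x=c)\bigr),\\
\varepsilon_{n+1}:={}&\Box\varepsilon_n\land\Diamond P(c)\land\Diamond\neg P(c)\land\forall x(\neg P(x)\to\Box\neg P(x))\\
&\land\forall x\bigl(P(x)\to\Box(P(x)\oto P(c))\lor\Box(P(x)\oto\neg P(c))\bigr).
\end{align*}
The sentence $\varepsilon_0$ forces $|P|=1$. If $\varepsilon_{n+1}$ holds at $w$, take a successor where $P(c)$ holds and one where it fails. The extension of $P$ at $w$ is the disjoint union of its extensions at these two worlds. By induction $\varepsilon_n$ forces $|P|=2^n$, so $\theta(\varepsilon_n,\varepsilon_{n+1})$ is valid.

Conversely, on any domain $\varepsilon_n$ can be satisfied at a world where $P$ is a prescribed set of $2^n$ agents and $c$ has a prescribed value. We give all agents the same accessibility relation. For $n=0$, use one successor, at which $c$ names the element of $P$. For $n+1$, split the set into halves $A$ and $A'$. Use two successors satisfying $\varepsilon_n$, at which $P$ is $A$ and $A'$ respectively, and let $c$ name an element of $A$ at both. Now apply Proposition~\ref{prop:glue} to models with sets of agents $A_0\subseteq A_1$ of sizes $2^n$ and $2^{n+1}$.
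\end{proof}

A single non-rigid function symbol $f$ lets us force $P$ to be infinite. Let $\iota$ be $P(f(x))\land f(f(x))=x$, and put
\begin{align*}
\beta_\infty:={}&\Rig(P)\land\Diamond\forall x\bigl(P(x)\to\iota\land f(x)\neq x\bigr)\\
&\land\Diamond\bigl(P(c)\land\forall x(P(x)\to\iota\land(f(x)=x\oto x=c))\bigr).
\end{align*}
This sentence gives the extension of $P$ an involution with no fixed point and an involution with exactly one. No finite set has both, and every countably infinite set does. Adding countably many agents to $P$ and applying Proposition~\ref{prop:glue}, we obtain:
\begin{enumerate}
\item[(F)] If $\alpha$ forces $P$ to be finite and is satisfiable with $|P|=k$, then $\theta(\alpha,\beta_\infty)$ is valid and fails in a $k$-Barcan model.
\end{enumerate}

\begin{proposition}
\label{prop:dexp}
Suppose that there is a unary function symbol $f$. For each $n\ge1$ there is a valid simple sentence of length $O(n)$ that fails in a $(2^{2^n}-1)$-Barcan model.
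\end{proposition}

\begin{proof}
Read further unary symbols $P_0,\dots,P_{n-1}$ as the binary digits of the \emph{rank} of an agent, with $P_0$ least significant. Let $\delta_j$ be $\neg(P_j(s)\oto P_j(t))$. The formula
\[
\Succ(s,t):=\delta_0\land\bigwedge_{j<n-1}\bigl(\delta_{j+1}\oto(\delta_j\land P_j(s))\bigr)
\]
says that the rank of $t$ is the rank of $s$ plus one, modulo $2^n$. Put
\begin{align*}
\gamma:={}&f^3(x)=x\land\bigl(\Succ(f(x),x)\lor\Succ(f^2(x),x)\bigr),\\
\alpha_n:={}&\bigwedge_j\Rig(P_j)\land\forall x\Bigl(\bigwedge_j\neg P_j(x)\to x=c\Bigr)\\
&\land\Diamond\forall x(P_0(x)\to\gamma)\land\Diamond\forall x\Bigl(\neg P_0(x)\land\bigvee_jP_j(x)\to\gamma\Bigr).
\end{align*}
If $\alpha_n$ holds, there is at most one agent of rank $0$. For $i>0$, consider the successor provided for the parity of $i$. There every agent of rank $i$ is $f(b)$ or $f^2(b)$ for some $b$ of rank $i-1$. So there are only finitely many agents.

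For a model, take as agents the $2^{2^n}-1$ nodes of the full binary tree with depths $0,\dots,2^n-1$. Let the rank be the depth, let $c$ name the root, and let $P$ hold of all agents. Use two successors. In the first, $f$ cyclically permutes each node of even depth and its two children. In the second it does the same for each non-leaf node of odd depth, and fixes the remaining nodes. Then $\alpha_n$ holds, and (F) applies.
\end{proof}

For the third case we use the following embedding theorem. If a group is presented by generators $g_0,g_1,\dots$ and a recursively enumerable set of relations, then there are a finitely presented group $G$ and a computable sequence of words $u_i$ in the generators of $G$ such that $g_i\mapsto u_i$ is an embedding. This is the explicit two-generator embedding of Higman, Neumann and Neumann followed by Higman's embedding theorem; see \cite[Chapter~IV, Theorems~3.1 and~7.1]{LS}.

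\begin{proposition}
\label{prop:noncomp}
Suppose that there are two unary function symbols, or a function symbol of arity at least two. There is a computable sequence of simple sentences $\theta_i$ such that, if the $i$th Turing machine halts on empty input after exactly $l$ steps, then $\theta_i$ is valid and fails in a $(2l+1)$-Barcan model.
\end{proposition}

\begin{proof}
Impose the relation $g_i^{2l+1}=1$ whenever the $i$th machine halts after exactly $l$ steps. This presents a free product of cyclic groups, in which such a $g_i$ has order $2l+1$. Take $G$ and the words $u_i$ from the embedding theorem. Present $G$ as a monoid, with generators $a_0,\dots,a_{m-1}$ that include the inverses and with finitely many relations of the form $r=1$.

Assume first that we have unary function symbols $f$ and $g$. Write $a_j(t)$ for the term $g(f^j(t))$, and extend this notation to words by composition. With further unary relation symbols $U$ and $Q$, let $\alpha'_i$ be the conjunction of
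\begin{gather*}
\forall x\Bigl(U(x)\to\bigwedge_jU(a_j(x))\land\bigwedge_r r(x)=x\Bigr),\\
\forall x\Bigl(P(x)\to U(x)\land P(u_i(x))\land\bigl(x=f(c)\lor(Q(x)\oto\neg Q(u_i(x)))\bigr)\Bigr).
\end{gather*}
Put $\theta_i:=\theta(\alpha'_i,\beta_\infty)$, and suppose that $u_i$ has order $k=2l+1$. If $\alpha'_i$ holds, then $G$ acts on $U$, and $P$ is a union of cycles of $u_i$. Their lengths divide $k$ and so are odd. As $Q$ cannot alternate all the way round an odd cycle, each of these cycles contains the value of $f(c)$. Hence $|P|\le k$.

For a model with $|P|=k$, take the set of agents $(G\times\mathbb Z_m)\sqcup\{*\}$, let $c$ name $*$, and put
\[
f(\langle b,j\rangle)=\langle b,j+1\rangle,\qquad g(\langle b,j\rangle)=\langle a_jb,0\rangle,\qquad f(*)=g(*)=\langle1,0\rangle.
\]
Let $U=G\times\{0\}$ and $P=\{\langle u_i^j,0\rangle\mid1\le j\le k\}$, and let $Q$ consist of those elements of $P$ with $j$ odd. Then $\alpha'_i$ holds, and (F) applies.

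If we have instead a symbol $F$ of arity at least two, read $f(t)$ as $F(t,c,\dots,c)$ and $g(t)$ as $F(c,t,c,\dots,c)$. Any two functions that agree at the value of $c$ can be obtained in this way. This covers the model just given, and the models of $\beta_\infty$ use only $f$.
\end{proof}

We can now state the classification.

\begin{theorem}[Number of Variables]
\label{thm:main}
Let $\Hi$ be any repair over an agent signature.
\begin{enumerate}
\item If there is no function symbol, then $V_\Hi(n)=2^{\Theta(n)}$ and $\Lambda_\Hi(n)\ge2^{\Omega(n)}$.
\item If there is exactly one function symbol and it is unary, then $V_\Hi(n)=2^{2^{\Theta(n)}}$ and $\Lambda_\Hi(n)\ge2^{2^{\Omega(n)}}$.
\item In all other cases, neither $V_\Hi$ nor $\Lambda_\Hi$ is bounded by a computable function.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The first two lower bounds follow from Propositions~\ref{prop:lines}, \ref{prop:exp} and~\ref{prop:dexp}. In the third case, suppose that $V_\Hi$ or $\Lambda_\Hi$ had a computable bound. By Propositions~\ref{prop:lines} and~\ref{prop:noncomp}, evaluating it at the length of $\theta_i$ would give a computable bound on the running time of the $i$th machine whenever it halts. This would decide the halting problem.
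\end{proof}

Finally, we show that long proofs can be due to the modal language alone. The \emph{standard translation} into many-sorted first-order logic adds a sort of worlds and gives every symbol other than $=$ a world argument. It sends $K_t\varphi$ at $w$ to $\forall w'(R(t^w,w,w')\to\varphi^{w'})$. A \emph{first-order proof} uses tautologies, $\ax{Id}$, $\ax{MP}$, $\ax{UG}$, and $\ax{UE}$ and $\ax{PS}$ for arbitrary terms. Let $\tow(0)=0$ and $\tow(n+1)=2^{\tow(n)}$. The short proofs below use Gentzen's jump formulas in the manner of Orevkov; see~\cite{Pudlak}.

\begin{theorem}[Speed-up]
Let the agent signature contain a unary function symbol $f$, a binary function symbol $h$ and binary relation symbols $\le$ and $\prec$. There are valid three-variable sentences $\vartheta_n$ of length $O(n)$, in these symbols and $c$, $P$ and $=$, whose standard translations have first-order proofs with $O(n)$ lines, while in each repair their proofs need $\Omega(\tow(n))$ lines.
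\end{theorem}

\begin{proof}
Put $t_0=c$ and $t_{i+1}=h(c,t_i)$. Let $\alpha$ be the universal closure of the conjunction of
\begin{gather*}
h(x,c)=f(x),\qquad h(x,f(y))=h(h(x,y),y),\\
x\le c\to x=c,\qquad x\le f(y)\to(x\le y\lor x=f(y)),\qquad x\le t_n.
\end{gather*}
Let $\beta$ say that $\prec$ is irreflexive and transitive and that $\forall x\forall y\exists z(x\prec z\land y\prec z)$. Put $\vartheta_n:=\theta(\alpha,\beta)$.

The sentence $\alpha$ holds on $\{0,\dots,\tow(n)\}$ with the usual order, when $c$ is $0$ and $f(a)$ and $h(a,b)$ are $a+1$ and $a+2^b$ truncated at $\tow(n)$. The sentence $\beta$ holds on $\langle\mathbb N,<\rangle$. Letting $P$ hold of all agents in both models, we get the lower bound from Propositions~\ref{prop:lines} and~\ref{prop:glue}.

For the first-order proof, assume the translations of $\alpha$ at $w$ and of $\beta$ at $w'$. Below, $\prec$ is taken at $w'$ and all other symbols at $w$. With fresh variables $x_i$, define
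\[
J_0(y):=\exists z\forall x(x\le y\to x\prec z),\qquad J_{i+1}(y):=\forall x_i\bigl(J_i(x_i)\to J_i(h(x_i,y))\bigr).
\]
Call $J$ \emph{inductive} if $J(c)$ and $\forall y(J(y)\to J(f(y)))$. The formula $J_0$ is inductive by $\beta$ and the two implications in $\alpha$. If $J_i$ is inductive, so is $J_{i+1}$: the first equation for $h$ gives $J_{i+1}(c)$, and the second gives $J_{i+1}(f(y))$ from two uses of $J_{i+1}(y)$. Thus we obtain $J_i(c)$ for all $i\le n$, and in particular $J_n(t_0)$.

From $J_{i+1}(t_j)$ and $J_i(c)$ we get $J_i(t_{j+1})$. After $n$ such steps we have $J_0(t_n)$. Together with $\forall x(x\le t_n)$, this contradicts the irreflexivity of $\prec$. Each of the $O(n)$ steps takes a bounded number of lines, with the two assumptions carried along as antecedents. This proves the translation of $\vartheta_n$, and so also shows that $\vartheta_n$ is valid.
\end{proof}

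\section{Conclusion}

In this paper, we showed that the incompleteness found by Sawasaki is removed by two axiom schemata, but that every finite schematic repair remains incomplete for one-variable sentences when the number of variables in proofs is bounded. For simple sentences over agent signatures we determined the number required. It is exponential, doubly exponential or not computably bounded, according to the function symbols available.

Three questions remain. First, our doubly exponential upper bound excludes indices such as $f(x)$, and we do not know whether it holds with them. Second, we treated only the class of all frames. Symmetric frames, as used in epistemic logic, need a different non-standard semantics, since their domains cannot grow. Third, our repairs add no inference rules. It would be interesting to know how much can be saved by rules that introduce fresh rigid symbols.

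\end{document}
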